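# The Midpoint Cut Is Critical: A Sharp Threshold for COMPASS in the Continuous Corner Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The COMPASS algorithm reduces its search region with hyperplanes placed halfway between the best solution and each sampled solution. We ask whether "halfway" matters. We work in the Corner Case model of Xu, Nelson, and Hong, in which the variables are continuous, there is no noise, sampling is uniform, and the best solution stays at a vertex of the $D$-dimensional unit cube. We show that the midpoint is exactly the boundary between polynomial and exponential running time. With the cut at the midpoint or closer to the best solution, every iteration removes on average at least a fraction $1/e$ of the remaining volume, in every dimension. With the cut at any fixed fraction beyond the midpoint, shrinking the linear scale of the region by a sufficiently large constant factor takes exponentially many samples as $D$ grows. We also show that the midpoint cut, with one sample per iteration, needs in the long run at least of order $\sqrt D/\log D$ iterations per halving of the scale. The adaptive hyperbox algorithm needs a bounded number.

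*Key words:* optimization via simulation; random search; cutting planes; log-concave distributions

## 1. Introduction

Many random search algorithms for optimization via simulation maintain a *most promising area* (MPA) around the best solution found so far and draw new solutions from it. In the COMPASS algorithm of Hong and Nelson (2006), the MPA consists of the feasible points that are at least as close to the best solution as to any other visited solution. Each inferior solution therefore contributes one hyperplane, which passes through the midpoint between it and the best solution. The neighbourhood algorithm of Sambridge (1999) and the Voronoi optimistic optimization method of Kim et al. (2020) sample from regions of the same kind.

COMPASS is locally convergent, but it is often slow in high dimension. Hong et al. (2010) responded by changing the sampling distribution. Xu et al. (2011) changed the shape of the MPA and obtained the adaptive hyperbox algorithm (AHA). To compare the two shapes, they introduced a continuous, deterministic model in which the best solution is the center or a corner of a cube. In the Corner Case, the first iteration of either algorithm leaves an expected volume that is exponentially small in the dimension $D$. The calculation for AHA can be repeated at every iteration because the MPA remains a box. They noted that they could not do the same for COMPASS.

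In this paper we follow the Corner Case through all iterations and ask whether there is anything special about the midpoint. We place each hyperplane a fraction $\theta$ of the way from the best solution to the sampled solution. A larger $\theta$ is more cautious, and a one-iteration calculation suggests that any $\theta<3/4$ works very well.

We find that the true threshold is $\theta=1/2$, the value COMPASS uses, and that this value belongs to the fast side. For $\theta\le 1/2$, the expected number of iterations needed to reach volume $\varepsilon^D$ is at most $2.2D\log(1/\varepsilon)+4$. For each fixed $\theta>1/2$, the number of samples needed is exponential in $D$, already for a small constant $\varepsilon$. We also prove that at $\theta=1/2$, with one sample per iteration, the pace of the first iteration cannot be sustained. We know of no earlier multiple-iteration bounds for COMPASS in this case.

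The upper bound has a classical counterpart. By the inequality of Grünbaum (1960), a cut through the centroid of a convex body removes at least a fraction $1/e$ of its volume. Randomized cutting plane methods approximate the centroid by averaging many samples (Bertsimas and Vempala 2004). At a corner, COMPASS achieves the same constant in expectation with a single sample. Pure adaptive search also has an iteration count linear in $D$ (Zabinsky and Smith 1992), but it samples from level sets of the objective function.

Our lower bounds compare the uniform distribution on a polytope with independent exponential variables whose means are given by its analytic center. This idea is due to Barvinok and Hartigan (2010), and Barvinok and Rudelson (2021) used it to estimate the volumes of polytopes with few constraints. We need versions that allow exponentially many constraints or that can be averaged over a random cut, and we prove these directly.

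We define the model in §2. In §3 we state the results, prove the upper bounds, and compare the algorithms. Section 4 concludes. The lower bounds are proved in the appendices.

## 2. Background

The feasible region is $[0,1]^D$. The optimal solution is the origin, and it is also the initial solution. Evaluations are exact, so the best solution never changes. For $\theta\in(0,1)$, a sampled solution $x$ generates the constraint

$$H(x)=\{y:\ x\cdot y\le\theta\|x\|^2\}.$$

When $\theta=1/2$, this is the COMPASS constraint $\|y\|\le\|y-x\|$.

**Algorithm 1** (The Corner Case with placement $\theta$)

*Step 0.* Set $k=0$ and $\mathscr C_0=[0,1]^D$.

*Step 1.* Increase $k$ by one. Draw $X_{k1},\dots,X_{km}$ independently and uniformly from $\mathscr C_{k-1}$.

*Step 2.* Set $\mathscr C_k=\mathscr C_{k-1}\cap H(X_{k1})\cap\dots\cap H(X_{km})$ and return to Step 1.

**Definition.** Let $V_k=\operatorname{vol}(\mathscr C_k)$ and $R_k=\max\{\|y\|:y\in\mathscr C_k\}$. The *scale* of the MPA is $V_k^{1/D}$. For $0<\varepsilon<1$, the *contraction time* is $T(\varepsilon)=\min\{k:V_k\le\varepsilon^D\}$.

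Each $\mathscr C_k$ is convex. It is also *down-closed*: if $y\in\mathscr C_k$ and $0\le y'\le y$ coordinatewise, then $y'\in\mathscr C_k$. By the Cauchy–Schwarz inequality,

$$\|y\|\le\theta\|x\|\quad\Longrightarrow\quad y\in H(x).\tag{1}$$

For AHA, Xu et al. (2011) showed that each iteration multiplies the expected volume by $(m+1)^{-D}$. The first iteration of Algorithm 1 looks similar. If $X$ and $Y$ are independent and uniform on the cube, then $X\cdot Y-\theta\|X\|^2$ is a sum of $D$ independent bounded terms, each with mean $1/4-\theta/3$. Hence $\mathrm E(V_1)$ is exponentially small in $D$ for every $\theta<3/4$.

Later iterations behave differently. After some cuts, the faces $y_j=1$ cease to matter, and a uniform point tends to resemble a vector of independent exponential variables. For two independent such vectors with the same means $\mu_j$,

$$\mathrm E\left[X\cdot Y-\theta\|X\|^2\right]=(1-2\theta)\sum_j\mu_j^2.\tag{2}$$

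The sign changes at $\theta=1/2$, whatever the means are. This calculation motivates our results, but the proofs do not assume the resemblance.

We use three standard facts. All logarithms are natural.

- Marginals of a log-concave density are log-concave (Prékopa 1973).
- If $Z_j$ are independent and $Z_j$ lies in an interval of length $b_j$, then $\Pr\{\sum(Z_j-\mathrm EZ_j)\ge t\}\le\exp(-2t^2/\sum b_j^2)$ for $t>0$ (Hoeffding 1963).
- If $Z_j\ge0$ are independent, then $\Pr\{\sum(Z_j-\mathrm EZ_j)\le-t\}\le\exp(-t^2/(2\sum\mathrm EZ_j^2))$ for $t>0$ (Maurer 2003).

## 3. Analysis of the Corner Case

### 3.1. Cuts at or Before the Midpoint

The upper bound does not require us to track the shape of the MPA. It follows from an inequality that holds for every convex body in the orthant $\mathbb R^D_+$.

**Proposition 1.** *Let $X$ and $Y$ be independent with the same log-concave density $p$ on $\mathbb R_+^D$. Then*

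$$\Pr\{\|Y-X\|<\|Y\|\}\ge 1/e .$$

*Proof.* Condition on $(X+Y)/2=z$, and let $U=(X-Y)/2$. The conditional density of $U$ is proportional to $p(z+u)p(z-u)$. It is even and log-concave, and it vanishes outside the box $\prod_j[-z_j,z_j]$.

By Prékopa's theorem, each $U_j$ has an even log-concave density. Thus $|U_j|$ has a nonincreasing density on $[0,z_j]$ and is stochastically smaller than a uniform variable on that interval. It follows that $\mathrm EU_j=0$ and $\mathrm EU_j^2\le z_j^2/3$. Now

$$\|Y-X\|^2-\|Y\|^2=q(U),\qquad\text{where }q(u)=3\|u\|^2+2z\cdot u-\|z\|^2 .$$

The function $q$ is convex, and $\mathrm Eq(U)\le0$.

We finish with a standard argument for Grünbaum's inequality. Let $F(t)=\Pr\{q(U)\le t\}$. The set $\{(u,t):q(u)\le t\}$ is convex, so $F$ is log-concave by Prékopa's theorem. The level sets of $q$ are spheres, so $F$ is continuous and $F(q(U))$ is uniform on $[0,1]$. Jensen's inequality gives

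$$\log F(0)\ge\log F(\mathrm Eq(U))\ge\mathrm E\log F(q(U))=-1 .$$

Averaging over $z$ completes the proof. □

The constant cannot be raised above $1/2$. To see this, represent uniform points of the simplex $\{y\ge0:\sum y_j\le1\}$ as normalized exponential vectors. The central limit theorem and the delta method then show that the probability tends to $1/2$ as $D\to\infty$.

The next lemma lets us pass from volume to radius.

**Lemma 1.** *Let $X$ be uniform on a convex body $K\subset\mathbb R_+^D$, and let $R=\max_{y\in K}\|y\|$. Then $\Pr\{\|X\|<tR\}\le Dt$ for $0<t<1$.*

*Proof.* Choose $y\in K$ with $\|y\|=R$. The set $ty+(1-t)K$ lies in $K$ and has relative volume $(1-t)^D\ge1-Dt$. Its points dominate $ty$ coordinatewise, so their norms are at least $tR$. □

**Proposition 2.** *Let $\theta\le1/2$. The following hold for all $D,m,k\ge1$.*

(a) *$\mathrm E(V_k)\le(1-1/e)^k$, and $\mathrm E\,T(\varepsilon)\le2.2D\log(1/\varepsilon)+4$.*

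(b) *For $0<\alpha<1/2$, with probability at least $1-2\alpha$,*
$$R_k\le\frac{mkD^{3/2}}{\theta\alpha^2}\,(1-1/e)^{k/D}.$$

(c) *If $\mathscr C_0$ is replaced by any convex body in $\mathbb R^f\times\mathbb R_+^{D-f}$ that contains the origin, then $\mathrm E(V_k)\le(1-2^{-f}/e)^kV_0$.*

*Proof.* We start with (c). Given $\mathscr C_{k-1}$, let $X=X_{k1}$, and let $Y$ be an independent uniform point of $\mathscr C_{k-1}$. The signs of the first $f$ coordinates divide $\mathscr C_{k-1}$ into at most $2^f$ convex pieces, each lying in an orthant. The two points fall in the same piece with probability at least $2^{-f}$. Given that piece, Proposition 1 applies after reflecting coordinates. Because $\theta\le1/2$, the inequality $\|Y-X\|<\|Y\|$ implies $Y\notin H(X)$. The expected fraction of volume removed is therefore at least $2^{-f}/e$.

Taking $f=0$ gives the first claim of (a). By Markov's inequality, $\Pr\{T(\varepsilon)>k\}\le\min\{1,\varepsilon^{-D}(1-1/e)^k\}$. Summing over $k\ge0$ gives

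$$\mathrm E\,T(\varepsilon)\le\frac{D\log(1/\varepsilon)}{-\log(1-1/e)}+1+e,$$

which implies the second claim.

For (b), let $\rho$ be the smallest norm among the first $mk$ samples. By (1), $\mathscr C_k$ contains $[0,\theta\rho/\sqrt D]^D$. With probability at least $1-\alpha$, Markov's inequality therefore gives

$$\theta\rho/\sqrt D\le V_k^{1/D}\le\alpha^{-1}(1-1/e)^{k/D}.$$

The radii are nonincreasing, so Lemma 1 and a union bound give $\rho\ge\alpha R_k/(Dmk)$ with probability at least $1-\alpha$. Combining the two bounds proves (b). □

For fixed $m$, $\theta\le1/2$, and $\alpha$, part (b) confines the entire MPA to a ball of radius $\varepsilon$ after $O(D\log(2D/\varepsilon))$ iterations. Part (c) allows additional convex constraints, such as a budget. It also shows that the contraction time remains polynomial in $D$ if $O(\log D)$ coordinates of the best solution are away from their bounds.

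### 3.2. Cuts Beyond the Midpoint

The condition $\theta\le1/2$ cannot be relaxed by any fixed amount.

**Proposition 3.** *For every $\theta\in(1/2,1)$ there are positive constants $\kappa_0$, $\varepsilon_0$, and $D_0$, depending only on $\theta$, such that for all $D\ge D_0$, $m\ge1$, and $\varepsilon\le\varepsilon_0$,*

$$\Pr\{mT(\varepsilon)\ge e^{\kappa_0D}\}\ge1-e^{-\kappa_0D}\qquad\text{and}\qquad\mathrm E[mT(\varepsilon)]\ge e^{\kappa_0D}\log(1/\varepsilon).$$

The proof is in Appendix A. At each scale we construct a point $z$ of the MPA by truncating the large coordinates of an analytic center. As long as $z$ survives, the MPA keeps a large volume. As long as the volume is large, new samples resemble exponential vectors, and by the sign in (2) they almost never remove $z$. These two facts sustain each other for exponentially many samples. The constants obtained are very conservative and are not meant as predictions for moderate $D$.

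### 3.3. A Limit on the Speed of the Midpoint Cut

The first iteration of COMPASS reduces the logarithm of the volume by an amount of order $D$. Proposition 2 guarantees only a constant reduction per iteration, so it leaves open whether COMPASS keeps pace with AHA. It does not.

**Proposition 4.** *Let $\theta=1/2$ and $m=1$. There is an absolute constant $C$ such that for all $D\ge2$ and $k\ge0$,*

$$\mathrm E\log(1/V_k)\le C\,(D+k\sqrt D)\log D .$$

*Consequently, for $\varepsilon\le D^{-4C}$,*

$$\mathrm E\,T(\varepsilon)\ge\frac{\sqrt D}{8C\log D}\,\log(1/\varepsilon).$$

The proof is in Appendix B. We show that an MPA defined by $n$ cuts loses only $O(n\log D)$ in expected log-volume at the next cut. A rapidly shrinking MPA makes its old cuts redundant, so $n$ becomes small and the shrinkage slows.

### 3.4. Comparison

Table 1 collects the results. The entry for AHA follows from the formula of Xu et al. (2011) and Markov's inequality.

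**Table 1.** Bounds on $\mathrm E\,T(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$, for $m=1$ and Large $D$

| MPA | Expected volume after one iteration | Long-run cost |
|---|---|---|
| AHA | $2^{-D}$ | $O(1)$ |
| $\theta<1/2$ | $e^{-\Omega(D)}$ | At most $2.2D$ |
| $\theta=1/2$ (COMPASS) | $e^{-\Omega(D)}$ | $\Omega(\sqrt D/\log D)$ and at most $2.2D$ |
| Fixed $\theta\in(1/2,3/4)$ | $e^{-\Omega(D)}$ | $e^{\Omega(D)}$ |

All four rules look highly effective after one iteration, yet their long-run costs range from bounded to exponential. The results support the preference of Xu et al. (2011) for AHA as a way to reduce volume. They also show that at a corner its advantage over COMPASS is only polynomial in $D$.

## 4. Conclusion

In the continuous Corner Case, the midpoint is the most cautious fixed placement that contracts the MPA in polynomial time. Its guarantee per iteration, in expectation, is the dimension-free guarantee of a centroid cut.

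We have not determined the exact order of the cost at $\theta=1/2$. We conjecture that the upper bound, of order $D$, is correct.

Our results do not cover simulation noise, a moving best solution, or integer variables. The last restriction deserves attention because the midpoint leaves no margin in (2). A geometric variable on $\{0,1,\dots\}$ with mean $\mu$ has second moment $2\mu^2+\mu$, compared with $2\mu^2$ for an exponential variable. This suggests that integrality pushes COMPASS to the slow side of the threshold once the MPA is small.

## Appendix A. Proof of Proposition 3

Fix $\theta\in(1/2,1)$, and write $B(r)=\{x\in\mathbb R_+^D:\|x\|\le r\sqrt D\}$. Given constants $L$ and $\kappa$, call $K$ *admissible* if

$$K=[0,\Lambda]^D\cap\bigcap_{x\in S}H(x),$$

where $\Lambda\ge L$ and $S\subset\mathbb R^D_+$ is a finite set with no point in $B(1/2)$ and at most $e^{\kappa D}$ points in $B(L)$. Admissible sets are convex and down-closed.

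We first show that one surviving point guarantees a large volume.

**Lemma 2.** *Given $\bar M\ge1$ and $\delta>0$, there are $L\ge2$ and $\kappa\in(0,\delta/2]$ such that the following holds for all large $D$. If $K$ is admissible and $z\in K\cap(0,\bar M]^D$, then*

$$\operatorname{vol}(K\cap B(L))\ge e^{(1-\delta)D}\prod_jz_j .$$

*Proof.* Let $\xi_1,\dots,\xi_D$ be independent standard exponential variables conditioned to lie in $[0,b]$. Their mean is $1-\gamma$, where $\gamma=b/(e^b-1)$. Choose $b\ge1$ so large that $2\gamma-\log(1-e^{-b})<\delta$. Set

$$L=2\bar Mb,\qquad\kappa=\min\{\gamma^2/(4L^2),\ \delta/2\},\qquad Y_j=z_j\xi_j .$$

Then $Y\in[0,L/2]^D$. By (1), $Y\in H(x)$ for every $x\in S\setminus B(L)$.

For $x\in S\cap B(L)$, we have $\mathrm E(x\cdot Y)\le(1-\gamma)\theta\|x\|^2$ because $z\in H(x)$. Since $\theta>1/2$ and $\|x\|^2\ge D/4$, Hoeffding's inequality gives

$$\Pr\{Y\notin H(x)\}\le\exp(-2\gamma^2\|x\|^2/L^2)\le e^{-2\kappa D}.$$

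Apply a union bound and the law of large numbers. For large $D$, with probability at least $1/2$, we have both $Y\in K\cap B(L)$ and $\sum_j\xi_j\ge(1-2\gamma)D$. At such points the density of $Y$ is at most $(1-e^{-b})^{-D}e^{-(1-2\gamma)D}/\prod_jz_j$. Hence

$$\operatorname{vol}(K\cap B(L))\ge\tfrac12(1-e^{-b})^De^{(1-2\gamma)D}\prod_jz_j ,$$

and the choice of $b$ gives the result for large $D$. □

We now fix

$$\eta=(2\theta-1)/200,\qquad J=\lceil16/\eta\rceil,\qquad\bar M=2^J,\qquad\delta=\eta/\bar M^2,$$

and take $L$ and $\kappa$ from Lemma 2. All of these depend only on $\theta$.

**Lemma 3.** *Let $D$ be large. Suppose that $K$ is admissible with $S\cap B(1)=\varnothing$, and that*

$$\operatorname{vol}(K\cap B(1))\ge e^{-\delta D}\operatorname{vol}(K\cap B(L)).\tag{3}$$

*Then there is $z\in K$ such that every admissible $K'$ with $z\in K'\subseteq K$ satisfies*

$$\operatorname{vol}\{x\in K':\ x\in B(1/2)\text{ or }z\notin H(x)\}\le e^{-\delta D}\operatorname{vol}(K'\cap B(L)).$$

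*Proof.* *Step 1: Comparison with exponential variables.* Let $c$ maximize $\sum_j\log y_j$ over $K\cap B(2)$. By (1), this set contains $(1/2,\dots,1/2)$, so $\prod_jc_j\ge2^{-D}$. First-order optimality gives $\sum_jy_j/c_j\le D$ on $K\cap B(2)$.

Let $W$ have independent exponential coordinates with means $c_j$, and put $G=e^D\prod_jc_j$. The density of $W$ is at least $1/G$ on $K\cap B(2)$. Therefore

$$\operatorname{vol}(A)\le G\Pr\{W\in A\}\qquad\text{for measurable }A\subseteq K\cap B(2).\tag{4}$$

*Step 2: Truncation.* Define $g_M(t)=t^4/M^2$ for $t\le M$ and $g_M(t)=Mt$ for $t>M$. Summing two geometric series gives $\sum_{i=1}^Jg_{2^i}(t)\le4t^2$. Since $\|c\|^2\le4D$, some $M\in\{2,4,\dots,2^J\}$ satisfies $\sum_jg_M(c_j)\le16D/J\le\eta D$. Take the smallest such $M$, and set

$$z_j=\min\{c_j,M\},\qquad I=\{j:c_j\le M\},\qquad h=\eta/M^2 .$$

Then $z\in K$ and $\delta\le h\le1/800$. The choice of $M$ gives

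$$\sum_{j\in I}c_j^4\le\eta M^2D,\qquad\sum_{j\notin I}z_j^2\le\eta D,\qquad\sum_j\log\frac{c_j}{z_j}\le\sum_{j\notin I}\frac{c_j}M\le hD.\tag{5}$$

By Lemma 2 and (5), every admissible $K'$ containing $z$, including $K$ itself, satisfies

$$\operatorname{vol}(K'\cap B(L))\ge Ge^{-2hD}.\tag{6}$$

For $a\in[0,1]$, we have $\mathrm E(W_j-ac_j)^4=(24-24a+12a^2-4a^3+a^4)c_j^4\le24c_j^4$. Thus $\mathrm EZ_j^2\le24c_j^4$ for both of the choices

$$Z_j=W_j^2\qquad\text{and}\qquad Z_j=\theta\left(W_j-\frac{c_j}{2\theta}\right)^2 .$$

For either choice, Maurer's inequality and (5) give

$$\Pr\Big\{\sum_{j\in I}Z_j\le\sum_{j\in I}\mathrm EZ_j-20\eta D\Big\}\le\exp\left(-\frac{400\eta^2D^2}{48\eta M^2D}\right)\le e^{-8hD}.\tag{7}$$

*Step 3: The size of $z$.* By (3), (4), and (6), $\Pr\{\|W\|^2\le D\}\ge e^{-3hD}$. If $\sum_{j\in I}c_j^2\ge3D/4$, then $\sum_{j\in I}\mathrm EW_j^2\ge3D/2$, and (7) bounds the same probability by $e^{-8hD}$. This is a contradiction. Hence, by (5), $\|z\|^2\le3D/4+\eta D\le D$.

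In the other direction, the arithmetic–geometric mean inequality gives $\|z\|^2\ge D(\prod_jz_j)^{2/D}\ge De^{-2h}/4$. By (5) again, $\sum_{j\in I}c_j^2\ge D/5$.

*Step 4: Samples that remove $z$.* Let $A=\{x\in K:z\notin H(x)\}$. Since $\|z\|\le\sqrt D$, (1) shows that $A\subseteq B(2)$. We have

$$\theta\|W\|^2-z\cdot W=\sum_j\theta\left(W_j-\frac{z_j}{2\theta}\right)^2-\frac{\|z\|^2}{4\theta}.$$

Use the second choice of $Z_j$, for which $\mathrm EZ_j=200\eta c_j^2+c_j^2/(4\theta)$. If $W\in A$, the last display is negative, and so

$$\sum_{j\in I}Z_j<\frac{\|z\|^2}{4\theta}\le\sum_{j\in I}\frac{c_j^2}{4\theta}+\frac{\eta D}2\le\sum_{j\in I}\mathrm EZ_j-40\eta D+\frac{\eta D}2 .$$

By (4), (7), and (6),

$$\operatorname{vol}(A)\le Ge^{-8hD}\le e^{-6\delta D}\operatorname{vol}(K'\cap B(L)).$$

*Step 5: Samples in $B(1/2)$.* We have

$$\operatorname{vol}B(1/2)\le\int_{\mathbb R_+^D}e^{D/2-2\|x\|^2}dx=(\pi e/8)^{D/2}\le1.04^D.$$

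By (6), $\operatorname{vol}(K'\cap B(L))\ge(e^{1-2h}/2)^D\ge1.35^D$. The total fraction in the lemma is thus at most $e^{-6\delta D}+0.8^D$, which is at most $e^{-\delta D}$ for large $D$. □

Order the samples of Algorithm 1 by iteration, and within each iteration by index.

**Lemma 4.** *Let $D$ be large and $0<s\le1/L$. With probability at least $1-2e^{-\kappa D}$, the first sample in $B(s/2)$, if there is one, is preceded by at least $e^{\kappa D}$ samples in $B(Ls)\setminus B(s/2)$.*

*Proof.* The algorithm commutes with scaling, so we may take $s=1$ and $\mathscr C_0=[0,\Lambda]^D$ with $\Lambda\ge L$. Let $\sigma$ be the first $k$ for which $K=\mathscr C_k$ satisfies (3), with $\sigma=\infty$ if there is none. If $\mathscr C_\sigma$ meets the other hypotheses of Lemma 3, let $z$ be the point constructed there. Otherwise let $z=0$.

Call a sample *near* if it lies in $B(L)$. Call a sample $x$ drawn from $\mathscr C_k$ *bad* in either of the following cases:

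- $k<\sigma$ and $x\in B(1)$;
- $k\ge\sigma$, and $x\in B(1/2)$ or $z\notin H(x)$.

Let $\mathcal A_n$ be the event that, among the first $n-1$ samples, none is bad and fewer than $e^{\kappa D}$ are near. Suppose that sample $n$ is drawn from $\mathscr C_k$. On $\mathcal A_n$,

$$\Pr\{\text{sample }n\text{ is bad}\mid\text{past}\}\le e^{-\delta D}\Pr\{\text{sample }n\text{ is near}\mid\text{past}\}.$$

For $k<\sigma$, this is the definition of $\sigma$. For $k\ge\sigma$, the event $\mathcal A_n$ ensures that $\mathscr C_\sigma$ meets all the hypotheses of Lemma 3 and that $\mathscr C_k$ is admissible and contains $z$. The lemma then applies with $K'=\mathscr C_k$.

At most $\lceil e^{\kappa D}\rceil$ indices $n$ can have both $\mathcal A_n$ occurring and sample $n$ near. Summing over $n$ gives

$$\sum_n\Pr\{\mathcal A_n,\ \text{sample }n\text{ is bad}\}\le e^{-\delta D}\lceil e^{\kappa D}\rceil\le2e^{-\kappa D}.$$

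Outside an event of this probability, the first bad sample has at least $e^{\kappa D}$ near predecessors. Every sample in $B(1/2)$ is bad, so the lemma follows. □

*Proof of Proposition 3.* Let $\varepsilon\le\varepsilon_0=1/(4L)$. By iteration $T(\varepsilon)$, some sample must have fallen in $B(2\varepsilon)$. Otherwise, by (1), the MPA would contain a cube of side greater than $\varepsilon$.

Consider the disjoint shells $B((2L)^{-i})\setminus B((2L)^{-i-1})$ for $0\le i<N$, where

$$N=\left\lfloor\frac{\log(1/(2\varepsilon))}{\log(2L)}\right\rfloor\ge\max\left\{1,\ \frac{\log(1/\varepsilon)}{4\log(2L)}\right\}.$$

Each inner ball contains $B(2\varepsilon)$. Apply Lemma 4 with $s=(2L)^{-i}/L$. For each $i$, with probability at least $1-2e^{-\kappa D}$, either $T(\varepsilon)=\infty$ or shell $i$ receives at least $e^{\kappa D}$ of the first $mT(\varepsilon)$ samples. Therefore

$$\Pr\{mT(\varepsilon)\ge e^{\kappa D}\}\ge1-2e^{-\kappa D},\qquad\mathrm E[mT(\varepsilon)]\ge N(e^{\kappa D}-2).$$

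Both claims follow with $\kappa_0=\kappa/2$ and $D_0$ sufficiently large. □

## Appendix B. Proof of Proposition 4

Throughout this appendix, $\theta=1/2$. In the two lemmas,

$$K=\{y\ge0:\ a_i\cdot y\le1,\ i=1,\dots,n\}$$

is a bounded polytope with all $a_i\in\mathbb R_+^D$. For $\lambda\in(0,\infty)^n$, write $w=\sum_i\lambda_ia_i$. Every $w_j$ is positive because $K$ is bounded.

The first lemma uses the weighted analytic centers of interior point theory (see Megiddo 1989) as a change of variables.

**Lemma 5.** *We have*

$$\frac1{\operatorname{vol}(K)}\le\int_{(0,\infty)^n}\Big(\prod_jw_j\Big)e^{-\sum_i\lambda_i}\,d\lambda .$$

*Proof.* For $y$ in the interior of $K$, let $s_i=1-a_i\cdot y$. Map $(y,\lambda)$ to $(u,v)$, where $u_j=y_jw_j$ and $v_i=\lambda_is_i$. Then $\sum_ju_j+\sum_iv_i=\sum_i\lambda_i$.

This map is onto $(0,\infty)^{D+n}$. Indeed, given $(u,v)$, the function $\sum_ju_j\log y_j+\sum_iv_i\log s_i$ has a maximizer $y$ in the interior of $K$. With $\lambda_i=v_i/s_i$, the first-order conditions read $u_j/y_j=w_j$.

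Let $A$ be the matrix with rows $a_i$. By the Schur complement formula, the Jacobian determinant of the map is

$$\Big(\prod_jw_j\Big)\det\left[\operatorname{diag}(s_i)+\operatorname{diag}(\lambda_i)\,A\operatorname{diag}(y_j/w_j)A^{\mathsf T}\right].$$

The matrix in brackets is a positive diagonal matrix times a positive definite matrix. Its determinant is therefore positive, and by Hadamard's inequality it is at most the product of the diagonal entries. Because $\lambda_ia_{ij}\le w_j$, the $i$th diagonal entry satisfies

$$s_i+\sum_j\lambda_ia_{ij}^2y_j/w_j\le s_i+a_i\cdot y=1.$$

The change of variables inequality for a smooth surjective map now gives

$$1=\int e^{-\sum u_j-\sum v_i}\,du\,dv\le\int_K\int\Big(\prod_jw_j\Big)e^{-\sum\lambda_i}\,d\lambda\,dy .\qquad\square$$

**Lemma 6.** *If $X$ is uniform on $K$, then*

$$\mathrm E\log\frac{\operatorname{vol}(K)}{\operatorname{vol}(K\cap H(X))}\le(n+3)\log(D+1)+4 .$$

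*Proof.* The cut at $x$ adds the vector $a_{n+1}=2x/\|x\|^2$. Apply Lemma 5 and substitute $\lambda_{n+1}=\tau\|x\|^2/2$ to obtain

$$\frac1{\operatorname{vol}(K\cap H(x))}\le\int\!\!\int_0^\infty\frac{\|x\|^2}2\prod_j(w_j+\tau x_j)\;e^{-\sum_{i\le n}\lambda_i-\tau\|x\|^2/2}\,d\tau\,d\lambda .\tag{8}$$

Let $\alpha=1/(D+1)$. For $x\in K$ we have $\sum_i\lambda_i\ge w\cdot x$, so

$$\sum_i\lambda_i+\frac{\tau\|x\|^2}2\ge\alpha\sum_i\lambda_i+\frac{\alpha\tau\|x\|^2}2+(1-\alpha)\sum_j\Big(w_jx_j+\frac{\tau x_j^2}2\Big).$$

The midpoint placement enters through the identity

$$\int_0^\infty(w_j+\tau t)\,e^{-(1-\alpha)(w_jt+\tau t^2/2)}\,dt=\frac1{1-\alpha}.\tag{9}$$

Let $R=\max_{y\in K}\|y\|$. Multiply (8) by $\rho=\|x\|^2/R^2$ and integrate over $x\in K$. Bound the factor $(R^2\rho^2/2)e^{-\alpha\tau R^2\rho/2}$ by its supremum over $\rho\in[0,1]$. Extend the remaining integral in $x$ to the orthant, and apply (9) in each coordinate. Since $(1-\alpha)^{-D}\le e$ and the integral in $\lambda$ equals $\alpha^{-n}$, the substitution $t=\alpha\tau R^2/2$ gives

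$$\mathrm E\left[\frac{\|X\|^2}{R^2}\,\frac{\operatorname{vol}(K)}{\operatorname{vol}(K\cap H(X))}\right]\le\frac e{\alpha^{n+1}}\int_0^\infty\sup_{0\le\rho\le1}\rho^2e^{-t\rho}\,dt\le4(D+1)^{n+1}.$$

In the last step we used that the supremum is at most $\min\{1,4/(et)^2\}$, whose integral is $4/e$.

By Lemma 1, $\mathrm E\log(R/\|X\|)\le1+\log D$. Jensen's inequality now bounds the expectation in the lemma by $\log4+(n+1)\log(D+1)+2+2\log D$, which is enough. □

*Proof of Proposition 4.* Write $X_k$ for the sample of iteration $k$, and let

$$r_k=\min\{1,\|X_1\|/2,\dots,\|X_k\|/2\}.$$

By (1), $\mathscr C_k$ contains every $y\ge0$ with $\|y\|\le r_k$. It is also contained in $[0,R_k]^D$. Hence

$$r_k/\sqrt D\le V_k^{1/D}\le R_k.\tag{10}$$

Let $\ell=\lceil\sqrt D\rceil$, and consider the block of iterations $t+1,\dots,t+\ell$. Put $\omega=\min_{t<i\le t+\ell}\|X_i\|/R_{i-1}$. By Lemma 1, $\Pr\{\omega<u\}\le D\ell u$, so

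$$\mathrm E\log(1/\omega)\le1+\log(D\ell).$$

Let $\sigma$ be the first $k\in\{t,\dots,t+\ell\}$ with $R_k<r_t$, and let $\sigma=t+\ell$ if there is none. For $t<i\le\sigma$ we have $\|X_i\|\ge\omega r_t$. Thus $r_\sigma\ge\omega r_t/2$.

For $\sigma\le k<t+\ell$, all constraints from before the block are redundant, apart from nonnegativity. To see this, let $P=\mathbb R_+^D\cap\bigcap_{t<i\le k}H(X_i)$, so that $\mathscr C_k=\mathscr C_t\cap P$. A point of $P$ with norm $r_t$ would belong to $\mathscr C_k$, contradicting $R_k<r_t$. Since $P$ is convex and contains the origin, all its points have norm less than $r_t$. Hence $\mathscr C_k=P$.

Lemma 6 therefore applies, conditionally on the past, with $n\le\ell$ at each of these iterations. Because $\sigma$ is a stopping time, $\Delta=\log(V_\sigma/V_{t+\ell})$ satisfies

$$\mathrm E\Delta\le\ell\,[(\ell+3)\log(D+1)+4]=O(D\log D).$$

By (10), every sample in the block satisfies

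$$\|X_i\|\ge\omega R_{t+\ell}\ge\omega e^{-\Delta/D}V_\sigma^{1/D}\ge\omega e^{-\Delta/D}r_\sigma/\sqrt D .$$

It follows that $r_{t+\ell}\ge(\omega/2)^2e^{-\Delta/D}r_t/\sqrt D$. Thus $\mathrm E\log(r_t/r_{t+\ell})=O(\log D)$, with an absolute constant. Summing over $\lceil k/\ell\rceil$ blocks, starting from $r_0=1$, and using (10) proves the first claim.

For the second claim, let $k^*=\sqrt D\log(1/\varepsilon)/(4C\log D)$. If $\varepsilon\le D^{-4C}$, Markov's inequality gives

$$\Pr\{T(\varepsilon)\le k^*\}\le\frac{C(D+k^*\sqrt D)\log D}{D\log(1/\varepsilon)}\le\frac12 .$$

Therefore $\mathrm E\,T(\varepsilon)\ge k^*/2$. □
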